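\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{Tm}{Theorem}[section]
\newtheorem{La}[Tm]{Lemma}
\newtheorem{Cy}[Tm]{Corollary}
\newtheorem{Pn}[Tm]{Proposition}
\theoremstyle{definition}
\newtheorem{Rk}[Tm]{Remark}
\numberwithin{equation}{section}
\def\C{\mathbb C}
\def\D{\mathbb D}
\def\T{\mathbb T}
\def\R{\mathfrak R}
\def\F{\mathfrak F}
\def\HH{\mathcal H}
\def\e{\varepsilon}
\def\bA{\mathbf A}
\def\bB{\mathbf B}
\def\bC{\mathbf C}
\def\bD{\mathbf D}
\def\bM{\mathbf M}
\def\bO{\mathbf O}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent{\bf #1:} }{\qed\par\medskip}

\begin{document}
\title[Exact observability in the white noise space]
{Exact observability and its cost in the white noise space setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear system with Wick products and coefficients in the Kondratiev
space is known to be observable when its mean is observable. We prove that
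every observable system, whatever its mean, is exactly observable with a
small loss of Kondratiev index, and we find the order of the best constant.
For $0<\e\le1$ and $k$ above a constant multiple of $\log(2/\e)$, the cost
of recovering the state in $\HH_{k+\e}$ from outputs in $\HH_k$ is
comparable to $\e^{-\mu}\Lambda^{k/2}$, with constants depending on the
system. The rational numbers $\Lambda\ge1$ and $\mu\ge0$ are determined by
finitely many chaos coefficients, and $\Lambda=1$ precisely when the mean
is observable. Complements on unobservable systems and on realization are
given.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Alpay, Levanony and Pinhas \cite{ALP} developed a state space theory for
the equations
\begin{equation}\label{sys}
\begin{split}
x_{n+1}&=A\lozenge x_n+B\lozenge u_n,\\
y_n&=C\lozenge x_n+D\lozenge u_n,
\end{split}
\end{equation}
where $\lozenge$ is the Wick product and all entries belong to the
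Kondratiev space $S_{-1}$. Their central result, \cite[Theorem 5.3]{ALP},
states that \eqref{sys} is observable if its mean system is observable. They
also note that the converse fails. In the present paper we treat all
observable systems, including those in which a part of the state reaches the
output only through the randomness of the coefficients.

To state the problem, recall that the Hermite transform carries $S_{-1}$
onto a ring $\R$ of power series in $z=(z_1,z_2,\ldots)$. This ring is the
union of an increasing scale of Hilbert spaces $\HH_k$, with norms
$\|\cdot\|_k$. Let $\bC\in\R^{p\times N}$ and $\bA\in\R^{N\times N}$ be the
transforms of $C$ and $A$. With zero input, the first $N$ outputs produced by
an initial state $x$ form the vector $\bO x$, where
\begin{equation}\label{O}
\bO=\begin{pmatrix}\bC\\ \bC\bA\\ \vdots\\ \bC\bA^{N-1}\end{pmatrix}.
\end{equation}
Observability means that $\bO$ is injective on $\R^N$. Over $\C$ this implies
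that the state depends continuously on the outputs. The space $\R^N$ has
infinite dimension, and the corresponding question concerns the {\it cost}
\begin{equation}\label{cost}
\kappa(k,\e)=\sup\left\{\|x\|_{k+\e}\,:\,x\in\R^N,\ \|\bO x\|_k\le1\right\}.
\end{equation}
The number $\e\ge0$ is the loss of index that we allow.

Our main result, Theorem \ref{main}, is that for every observable pair there
is a constant $b$ such that
\begin{equation}\label{law}
b^{-1}\e^{-\mu}\Lambda^{k/2}\le\kappa(k,\e)\le b\,\e^{-\mu}\Lambda^{k/2}
\quad\text{for}\quad 0<\e\le1,\quad k\ge b\log\frac2\e .
\end{equation}
Here $\Lambda\ge1$ and $\mu\ge0$ are rational numbers computed from the
minors of $\bO$. The pair remains observable, with the same $\Lambda$ and
$\mu$, under any change of the chaos coefficients whose weight
$(2\mathbb N)^\alpha$ exceeds $\Lambda$. Since the mean is the only
coefficient of weight $1$, the theorem of \cite{ALP} is the case $\Lambda=1$.
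We also obtain an exact converse to that theorem: the mean is observable if
and only if the cost stays bounded as $k\to\infty$.

\begin{Rk}
The restrictions in \eqref{law} are needed. There is an observable pair with
Gaussian entries for which $\kappa(k,0)=\infty$ for all $k$, and the
two-sided estimate can fail for $k=o(\log(1/\e))$. See Remarks \ref{ex1} and
\ref{ex2}. We do not know whether $\kappa(k,\e)$ is always finite for one
fixed large $k$ and all $\e>0$.
\end{Rk}

We now describe earlier work. Alpay and Salomon \cite[Theorem 8.2]{AS}
extended the theorem of \cite{ALP} to V\r{a}ge spaces, still assuming an
observable mean. Our result is false in that generality; see Remark
\ref{vage}. The rank test for observability over an integral domain is
classical; see \cite{BBV}. The ring $\R$ is isomorphic to the ring of
convergent Dirichlet series, for which Bayart and Mouze \cite{BM1,BM2}
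proved division theorems of Weierstrass type, unique factorization, and
integral closedness in the formal ring. The qualitative fact that a formal
quotient of two elements of $\R$ lies in $\R$ belongs to that theory, and we
do not claim it as new. The isomorphism, however, preserves the index only up
to a constant factor. Moreover, the leading term of a Dirichlet series is a
monomial. In the Kondratiev scale distinct monomials, such as $z_1^2$ and
$z_2$, can have the same weight. Leading terms are then polynomials which may
vanish on the torus, and this is the source of the exponent $\mu$. We deal
with these zeros by the averaging method of Malgrange and H\"ormander
\cite[Section 7.3]{H}, combined with a truncation argument that makes it
applicable to formal series.

Section \ref{s2} fixes notation. The main estimate is proved for general
matrices in Section \ref{s3}, and is applied to observable pairs in Section
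\ref{s4}. In Section \ref{s5} we show that it has no general counterpart
modulo the unobservable states. Section \ref{s6} concerns minimal
realizations and rational functions.

\section{The Kondratiev scale}\label{s2}

We refer to \cite{HOUZ} for white noise analysis. Let $\ell$ be the set of
finitely supported sequences of nonnegative integers, and let
$(H_\alpha)_{\alpha\in\ell}$ be the chaos basis. The Hermite transform
$H_\alpha\mapsto z^\alpha$ identifies the formal chaos expansions, under the
Wick product, with the integral domain $\F$ of all formal series
$f=\sum_\alpha f_\alpha z^\alpha$. The mean of $f$ is its constant term
$f(0)$. The {\it weight} of $z^\alpha$ is
\[
w(\alpha)=(2\mathbb N)^\alpha=\prod_j(2j)^{\alpha_j}.
\]
For real $k$ we set
\[
\|f\|_k^2=\sum_\alpha|f_\alpha|^2w(\alpha)^{-k},\qquad
\|f\|_{k,1}=\sum_\alpha|f_\alpha|\,w(\alpha)^{-k/2},
\]
the value $+\infty$ being allowed. For vectors, $|\cdot|$ is the Euclidean
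norm. Then $\HH_k=\{f:\|f\|_k<\infty\}$ and $\R=\bigcup_k\HH_k$. Since
$w(\alpha+\beta)=w(\alpha)w(\beta)$ and $\sum_\alpha w(\alpha)^{-2}=\pi/2$,
we have
\begin{equation}\label{mult}
\|fg\|_k\le\|f\|_{k,1}\|g\|_k,\qquad
\|f\|_k\le\|f\|_{k,1}\le 2\|f\|_{k-2}.
\end{equation}
An element of $\R$ is invertible if and only if its mean is not zero
\cite[Theorem 3.3]{ALP}. The quotient field of $\R$ is denoted by
$\mathfrak K$, and ranks are taken over $\mathfrak K$.

The weights are integers, and each is carried by finitely many monomials. We
write $f_{[n]}$ for the part of $f$ of weight $n$; such a polynomial is called
{\it homogeneous}. We put
\[
\pi_Wf=\sum_{n\le W}f_{[n]},\qquad v(f)=\min\{n:f_{[n]}\ne0\},\qquad
v(0)=\infty.
\]
Then $v(fg)=v(f)v(g)$ and $v(f+g)\ge\min(v(f),v(g))$. For a matrix, $v$ is the
minimum over the entries. The dilation
\[
\Gamma_kf=\sum_nn^{-k/2}f_{[n]}
\]
is a ring automorphism of $\F$ and of $\R$, and
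$\|\Gamma_kf\|_s=\|f\|_{k+s}$.

\begin{La}\label{dil}
Let $f\in\R$ and let $n$ be a positive integer with $v(f)\ge n$. Then
$n^{k/2}\Gamma_kf=f_{[n]}+e_k$, where $v(e_k)>n$ and $\|e_k\|_{0,1}$ tends to
zero exponentially as $k\to\infty$.
\end{La}

\begin{pf}
Choose $l$ with $\|f\|_{l,1}<\infty$. For $k\ge l$,
\[
\|e_k\|_{0,1}=\sum_{w(\alpha)>n}|f_\alpha|\Big(\frac n{w(\alpha)}\Big)^{k/2}
\le n^{l/2}\|f\|_{l,1}\Big(\frac n{n+1}\Big)^{(k-l)/2}.
\]
\end{pf}

Let $p_j$ be the $j$-th prime. Since $2j\le p_j^2$ and $p_j\le(2j)^2$, the
substitution $z_j=p_j^{-s}$ maps $\R$ onto the ring of Dirichlet series that
converge in some half-plane. Bayart and Mouze proved that the latter ring is
factorial. This gives the following theorem, which is used only in Sections
\ref{s5} and \ref{s6}.

\begin{Tm}[\cite{BM1}]\label{ufd}
The ring $\R$ is a unique factorization domain.
\end{Tm}

\section{Division in the ring $\R$}\label{s3}

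Throughout this section $\bM\in\R^{L\times N}$ is a matrix of rank $N$. The
constants implied by $\lesssim$ and $\asymp$ depend only on $\bM$.

Let $d_j$ be the least value of $v$ on the $j\times j$ minors of $\bM$. The
minor of size $0$ is $1$, so that $d_0=1$. We define
\begin{equation}\label{Lambda}
\Lambda=\frac{d_N}{d_{N-1}}.
\end{equation}
Let $P$ be the vector of the parts of weight $d_N$ of all minors of size $N$.
Let $Q$ be the vector of the parts of weight $d_{N-1}$ of all minors of size
$N-1$. These are nonzero vectors of polynomials. Choose $m\ge1$ and $d$ so
that they involve only $z_1,\ldots,z_m$ and have degree at most $d$.

Let $\D$ be the open unit disk and $\T$ the unit circle. Products of points
of $\C^m$ are taken coordinatewise. For a vector $F$ of polynomials,
$a\in\T^m$ and $0<r\le1$, put
\[
[F]_{a,r}=\max_{\eta\in\overline\D^m}|F(a(1+r\eta))|.
\]
All norms on the polynomials of degree at most $d$ are equivalent. Hence, for
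such $F$ and any fixed product $E\subset\C^m$ of infinite compact sets,
\begin{align}
\max_{\eta\in E}|F(a(1+r\eta))|&\asymp[F]_{a,r},\label{equiv}\\
|F(t)|&\lesssim[F]_{a,r}\Big(1+\max_j\frac{|t_j-a_j|}r\Big)^d,
\qquad t\in\C^m,\label{growth}
\end{align}
uniformly in $F$, $a$ and $r$. Applying \eqref{growth} at a fixed point where
$P$ and $Q$ do not vanish, we get
\begin{equation}\label{below}
[P]_{a,r}\gtrsim r^d,\qquad [Q]_{a,r}\gtrsim r^d.
\end{equation}
The function
\[
\Phi(r)=\max_{a\in\T^m}\frac{[Q]_{a,r}}{[P]_{a,r}}
\]
is positive and continuous on $(0,1]$. It is semialgebraic by the
Tarski--Seidenberg theorem, and so it has a Puiseux expansion at $0$; see
\cite[Appendix A.2]{H}. Thus there is a rational number $\mu$ such that
\begin{equation}\label{mu}
\Phi(r)\asymp r^{-\mu},\qquad 0<r\le1.
\end{equation}
Taking $a$ with $Q(a)\ne0$ shows that $\mu\ge0$. If $Q$ has no zero on
$\T^m$, then $\mu$ is the largest order of vanishing of $P$ at a point of
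$\T^m$.

\begin{Tm}\label{div}
There is a constant $b$ such that the following hold for $0<\e\le1$ and
$k\ge b\log(2/\e)$.

\noindent$(1)$ Every formal vector $x\in\F^N$ satisfies
\[
\|x\|_{k+\e}\le b\,\e^{-\mu}\Lambda^{k/2}\|\bM x\|_k .
\]
$(2)$ There is $x\in\R^N$ with $0<\|\bM x\|_k<\infty$ and
\[
\|x\|_{k+\e}\ge b^{-1}\e^{-\mu}\Lambda^{k/2}\|\bM x\|_k .
\]
\end{Tm}

No convergence of $x$ is assumed in $(1)$. For this reason we need a
substitute for the absolute value of $x$ at a point. Write
$\alpha=(\beta,\gamma)$, where $\beta$ consists of the first $m$ entries of
$\alpha$. For $t\in\C^m$ put
\[
x_{n,\gamma}(t)=\sum_{\beta:\,w(\beta,\gamma)=n}x_{(\beta,\gamma)}t^\beta,
\qquad
\langle x\rangle(t)=\Big(\sum_{n,\gamma}|x_{n,\gamma}(t)|^2\Big)^{1/2}
\in[0,\infty].
\]
Each $x_{n,\gamma}$ is a polynomial. The quantity $\langle x\rangle(t)$
satisfies the triangle inequality, and $\langle\pi_Wx\rangle(t)$ is finite and
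increases to $\langle x\rangle(t)$ as $W\to\infty$.

Multiplying $x$ by a homogeneous polynomial $g$ in $z_1,\ldots,z_m$ multiplies
each $x_{n,\gamma}$ by $g(t)$ and relabels $n$ injectively. Multiplying $x$ by
one of the other variables only relabels $(n,\gamma)$ injectively. Therefore,
for such $g$, for $\|e\|_{0,1}<\infty$ and for $t\in\overline\D^m$,
\begin{equation}\label{pt}
\langle gx\rangle(t)=|g(t)|\langle x\rangle(t),\qquad
\langle ex\rangle(t)\le\|e\|_{0,1}\langle x\rangle(t).
\end{equation}
The mean value inequality and Parseval's identity, applied to each
$x_{n,\gamma}$, give
\begin{align}
\langle x\rangle^2(t)&\le\frac1{2\pi}\int_0^{2\pi}
\langle x\rangle^2(t+e^{i\theta}\xi)\,d\theta,\qquad t,\xi\in\C^m,
\label{mean}\\
\int_{\T^m}\langle x\rangle^2(at)\,da&=\sum_\alpha|x_\alpha|^2|t^\beta|^2,
\label{pars}
\end{align}
where $da$ is normalized Haar measure.

\begin{La}\label{trunc}
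Let $f=g+e$, where $g$ is a homogeneous polynomial of weight $n$ in
$z_1,\ldots,z_m$ and $v(e)\ge n$. If $t\in\overline\D^m$, $g(t)\neq0$ and
$|g(t)|\ge2\|e\|_{0,1}$, then for every $x\in\F^N$
\[
|g(t)|\langle x\rangle(t)\le2\langle fx\rangle(t).
\]
\end{La}

\begin{pf}
Put $x'=\pi_Wx$. Since $v(f(x-x'))>nW$, we have
\[
\pi_{nW}(fx)=gx'+\pi_{nW}(ex').
\]
By \eqref{pt},
\[
|g(t)|\langle x'\rangle(t)\le\langle fx\rangle(t)
+\|e\|_{0,1}\langle x'\rangle(t).
\]
The last term is finite and is at most half of the left side. Subtract it and
let $W\to\infty$.
\end{pf}

The next lemma is a form of the averaging lemma in \cite[Section 7.3]{H}. We
denote by $\lambda$ the normalized volume measure on $\D^m$.

\begin{La}\label{avg}
There is $c=c(m,d)>0$ with the following property. For every polynomial $g$ of
degree at most $d$ on $\C^m$ there is a compact set $S\subset\D^m$, invariant
under the rotations $\xi\mapsto e^{i\theta}\xi$, such that $\lambda(S)\ge1/2$
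and $|g|\ge c\max_{\overline\D^m}|g|$ on $S$.
\end{La}

\begin{pf}
Let $g\neq0$, and let $Z$ be the union of all rotations of its zero set.
Almost every complex line through the origin meets $Z$ in finitely many
circles, so $Z$ has measure zero. The compact invariant sets
\[
S_j=\Big\{\xi\in(1-\tfrac1j)\overline\D^m:\
\min_\theta|g(e^{i\theta}\xi)|\ge\tfrac1j\Big\}
\]
increase to $\D^m\setminus Z$, so one of them has measure at least $1/2$. On
this set all polynomials close to $g$ have modulus at least $1/(2j)$. The
lemma follows from the compactness of the unit sphere in the space of
polynomials of degree at most $d$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{div}]
Apply Lemma \ref{dil} to the minors of size $N$, with $n=d_N$, and to the
minors of size $N-1$, with $n=d_{N-1}$. Let $\delta$ be the largest of the
resulting numbers $\|e_k\|_{0,1}$. It decays exponentially in $k$. So, by
choosing $b$ large, we can make $\delta$ smaller than any prescribed multiple
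of $\e^d$ in the whole range $k\ge b\log(2/\e)$. Below we always have
$r\asymp\e$. By \eqref{below}, we may thus assume that $\delta$ is smaller
than any fixed multiple of $[P]_{a,r}$ and of $[Q]_{a,r}$, for all $a$.

We first prove $(1)$. Replacing $x$ by $\Gamma_kx$, we have to show that
\[
\|x\|_\e\lesssim\e^{-\mu}\Lambda^{k/2}\|y\|_0,\qquad y=(\Gamma_k\bM)x .
\]
Put $r=1-2^{-\e/2}$ and fix $a\in\T^m$. Choose a set $I$ of $N$ rows such that
the corresponding entry $g$ of $P$ satisfies $[g]_{a,r}\gtrsim[P]_{a,r}$.
Cramer's rule gives
\[
fx=\Lambda^{k/2}Gy_I,\qquad f=d_N^{k/2}\Gamma_k\det\bM_I,\qquad
G=d_{N-1}^{k/2}\Gamma_k\operatorname{adj}\bM_I .
\]
Here $f=g+e$ with $v(e)>d_N$ and $\|e\|_{0,1}\le\delta$. Each entry of $G$ is,
up to sign, an entry of $Q$ plus a series whose norm $\|\cdot\|_{0,1}$ is at
most $\delta$.

For $\xi\in\D^m$ let $t(\xi)=a(1-r+r\xi)$, which lies in $\D^m$. By Lemma
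\ref{avg} and \eqref{equiv}, there is a rotation invariant set $S$ with
$\lambda(S)\ge1/2$ on which $|g(t(\xi))|\gtrsim[P]_{a,r}$. Also
$|Q(t(\xi))|\lesssim[Q]_{a,r}$ by \eqref{growth}. Lemma \ref{trunc} and
\eqref{pt} now give, for $\xi\in S$,
\[
\langle x\rangle(t(\xi))
\lesssim\Lambda^{k/2}\frac{[Q]_{a,r}}{[P]_{a,r}}\langle y\rangle(t(\xi))
\le\Lambda^{k/2}\Phi(r)\langle y\rangle(t(\xi)).
\]
By \eqref{mean} and the invariance of $S$,
\[
\begin{split}
\langle x\rangle^2((1-r)a)
&\le2\int_S\langle x\rangle^2(t(\xi))\,d\lambda(\xi)\\
&\lesssim\Lambda^k\Phi(r)^2
\int_{\D^m}\langle y\rangle^2(a(1-r+r\xi))\,d\lambda(\xi).
\end{split}
\]
The two ends of this inequality involve neither $I$ nor $S$. We integrate them
over $a\in\T^m$ and use \eqref{pars}. Since $|1-r+r\xi_j|\le1$, the result is
\[
\sum_\alpha|x_\alpha|^22^{-\e|\beta|}\lesssim\Lambda^k\Phi(r)^2\|y\|_0^2,
\]
where $|\beta|=\beta_1+\cdots+\beta_m$. As $w(\alpha)\ge2^{|\beta|}$, the left
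side is at least $\|x\|_\e^2$. In view of \eqref{mu}, this proves $(1)$.

We turn to $(2)$. Now put $r=1-(2m)^{-\e}$, let $a$ be a point where the
maximum defining $\Phi(r)$ is attained, and set
\[
h(z)=r^{-m/2}\prod_{j=1}^m\Big(\frac r{1-(1-r)\overline{a_j}z_j}\Big)^{d+1}.
\]
We claim that, for vectors $F$ of polynomials of degree at most $d$ in
$z_1,\ldots,z_m$,
\begin{equation}\label{peak}
\|Fh\|_0\lesssim[F]_{a,r}\lesssim\|Fh\|_\e .
\end{equation}
For $t\in\T^m$ we have $3|1-(1-r)\overline{a_j}t_j|\ge r+|t_j-a_j|$. Hence, by
\eqref{growth},
\[
|F(t)h(t)|^2\lesssim[F]_{a,r}^2\prod_{j=1}^m
\frac1r\Big(1+\frac{|t_j-a_j|}r\Big)^{-2}.
\]
Integration over $\T^m$ gives the first inequality in \eqref{peak}.

For the second one, note that $w(\beta,0)^\e\le(1-r)^{-|\beta|}$. If
$|t_j|\le1-r$ for all $j$, the Cauchy--Schwarz inequality therefore gives
\[
|F(t)h(t)|\le\|Fh\|_\e\Big(\sum_\beta(1-r)^{|\beta|}\Big)^{1/2}
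=r^{-m/2}\|Fh\|_\e .
\]
Take $t_j=a_j(1-r\tau_j)$ with $1\le\tau_j\le1+1/(2m)$. Since $r\le1-1/(2m)$,
we have
\[
0\le1-r\tau_j\le1-r,\qquad 0<1-(1-r)(1-r\tau_j)\le3r .
\]
Thus $|h(t)|\gtrsim r^{-m/2}$, and so $|F(t)|\lesssim\|Fh\|_\e$ at all these
points. By \eqref{equiv}, the claim follows. In particular
$\|h\|_0\lesssim1$.

Choose $N-1$ rows of $\bM$ such that the vector $u\in\R^N$ of their signed
maximal minors satisfies $[u_{[d_{N-1}]}]_{a,r}\gtrsim[Q]_{a,r}$. (For $N=1$
take $u=1$.) Every entry of $\bM u$ is zero or, up to sign, a minor of size
$N$. Let $x=u\,\Gamma_{-k}h$, which is a nonzero element of $\R^N$. By
\eqref{mult}, \eqref{peak} and the smallness of $\delta$,
\[
\begin{split}
d_{N-1}^{k/2}\|x\|_{k+\e}&\ge\|u_{[d_{N-1}]}h\|_\e-N\delta\|h\|_0
\gtrsim[Q]_{a,r},\\
d_N^{k/2}\|\bM x\|_k&\le\|(\bM u)_{[d_N]}h\|_0+L\delta\|h\|_0
\lesssim[P]_{a,r}.
\end{split}
\]
Also $\bM x\ne0$, since $\bM$ has rank $N$. Hence
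$\|x\|_{k+\e}\gtrsim\Lambda^{k/2}\Phi(r)\|\bM x\|_k$, which is $(2)$.
\end{pf}

Taking $\e=1$ and $k$ large in $(1)$, we recover a qualitative statement which
will be useful later.

\begin{Cy}\label{reg}
If $x\in\F^N$ and $\bM x\in\R^L$, then $x\in\R^N$.
\end{Cy}

\begin{Pn}\label{finite}
If $\bM(0)$ is injective, then $\Lambda=1$ and $\mu=0$. Otherwise
$\Lambda\ge2$. If $\mathbf E\in\R^{L\times N}$ and $v(\mathbf E)>\Lambda$, then
$\bM+\mathbf E$ has rank $N$, and has the same $\Lambda$ and $\mu$ as $\bM$.
\end{Pn}

\begin{pf}
Extend $v$ multiplicatively to $\mathfrak K$. Gaussian elimination, with a
pivot of least value at each step, brings $\bM$ to a diagonal form in which
the values of $v$ are nondecreasing along the diagonal. The row and column
operations are invertible over the valuation ring $\{v\ge1\}$, so they
preserve the numbers $d_j$. It follows that
\begin{equation}\label{smith}
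1\le d_1\le d_2/d_1\le\cdots\le d_N/d_{N-1}=\Lambda .
\end{equation}
Let $s$ be the rank of $\bM(0)$. If $s=N$, then all $d_j$ equal $1$, and $P$
and $Q$ are constant. If $s<N$, then $d_s=1$ and $d_{s+1}\ge2$. This proves
the first two assertions.

A minor of size $j$ of $\bM+\mathbf E$ differs from that of $\bM$ by a sum of
signed products. Each product consists of $i\ge1$ entries of $\mathbf E$ and a
minor of $\bM$ of size $j-i$. Its value exceeds $\Lambda^id_{j-i}$, which is
at least $d_j$ by \eqref{smith}. Hence the numbers $d_j$ and the vectors $P$
and $Q$ are unchanged.
\end{pf}

\section{Observable pairs}\label{s4}

Following \cite[Definition 5.1]{ALP}, a pair
$(\bC,\bA)\in\R^{p\times N}\times\R^{N\times N}$ is {\it observable} if $x=0$
is the only $x\in\R^N$ with $\bC\bA^nx=0$ for all $n\ge0$. By the
Cayley--Hamilton theorem, this means that the matrix $\bO$ in \eqref{O} is
injective, that is, of rank $N$. For an observable pair we define $\Lambda$
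and $\mu$ by \eqref{Lambda} and \eqref{mu}, with $\bM=\bO$.

\begin{Tm}\label{main}
Let $(\bC,\bA)$ be observable, and let $\kappa$ be the cost \eqref{cost}.

\noindent$(1)$ There is a constant $b$, depending only on the pair, such that
\[
b^{-1}\e^{-\mu}\Lambda^{k/2}\le\kappa(k,\e)\le b\,\e^{-\mu}\Lambda^{k/2}
\]
for $0<\e\le1$ and $k\ge b\log(2/\e)$. In this range, every formal state whose
first $N$ outputs lie in $\HH_k^p$ belongs to $\HH_{k+\e}^N$.

\noindent$(2)$ Every pair over $\R$ which has the same coefficients of weight
at most $\Lambda$ as $(\bC,\bA)$ is observable, with the same $\Lambda$ and
$\mu$.

\noindent$(3)$ If $(\bC(0),\bA(0))$ is observable, then $\Lambda=1$, $\mu=0$,
and $\kappa(k,\e)$ is bounded as $k\to\infty$ for each $\e\in[0,1]$. Otherwise
$\Lambda\ge2$, and for each $\e\in[0,1]$ the cost grows at least as fast as
$2^{k/2}$.
\end{Tm}

\begin{pf}
Part $(1)$ is Theorem \ref{div}. The series $f$ with $v(f)>\Lambda$ form an
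ideal. So the change allowed in $(2)$ adds to $\bO$ a matrix $\mathbf E$ with
$v(\mathbf E)>\Lambda$, and Proposition \ref{finite} applies.

The values of $\Lambda$ and $\mu$ in $(3)$ also come from that proposition. If
the mean is observable, some minor of $\bO$ of size $N$ is invertible in $\R$.
Then $\bO$ has a left inverse over $\R$, and \eqref{mult} shows that
$\kappa(k,0)$ is bounded for large $k$. Finally,
$\kappa(k,0)\ge\kappa(k,\e)\ge\kappa(k,1)$, and the last quantity is at least
$b^{-1}\Lambda^{k/2}$ for large $k$.
\end{pf}

The next corollary turns \cite[Theorem 5.3]{ALP} into a necessary and
sufficient condition. That theorem is the implication $(3)\Rightarrow(1)$ for
$W=1$.

\begin{Cy}\label{crit}
For a pair $(\bC,\bA)$ over $\R$ the following are equivalent:

\noindent$(1)$ The pair is observable.

\noindent$(2)$ For each $\e\in(0,1]$, the cost $\kappa(k,\e)$ is finite for
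all large $k$.

\noindent$(3)$ For some $W\ge1$, the polynomial pair $(\pi_W\bC,\pi_W\bA)$ is
observable and its number $\Lambda$ is at most $W$.
\end{Cy}

\begin{pf}
The cost of an unobservable pair is infinite, so $(1)$ and $(2)$ are
equivalent by part $(1)$ of Theorem \ref{main}. Part $(2)$ of the theorem
gives $(1)\Rightarrow(3)$, with any $W\ge\Lambda$. Applied to the truncated
pair, it gives $(3)\Rightarrow(1)$.
\end{pf}

The cost is exactly the factor by which a measurement error must be amplified.

\begin{Cy}
Let the pair be observable, and let $k$ and $\e$ be in the range of Theorem
\ref{main}$(1)$. There is a linear map $E:\HH_k^{pN}\to\HH_{k+\e}^N$ such that
\[
\|E(\bO x+\eta)-x\|_{k+\e}\le\kappa(k,\e)\|\eta\|_k
\]
whenever $\bO x$ and $\eta$ belong to $\HH_k^{pN}$. No map, linear or not,
satisfies this inequality with a smaller constant.
\end{Cy}

\begin{pf}
Let $V=\bO\R^N\cap\HH_k^{pN}$. If $\bO x_n\in V$ converges in $\HH_k^{pN}$ to
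$y$, then $x_n$ converges in $\HH_{k+\e}^N$ to some $x$, and comparison of
coefficients gives $\bO x=y$. So $V$ is closed. Take for $E$ the orthogonal
projection onto $V$ followed by the inverse of $\bO$.

Conversely, any map satisfying such an inequality has $E(0)=0$. The choice
$\eta=-\bO x$ then shows that its constant is at least $\kappa(k,\e)$.
\end{pf}

\begin{Rk}\label{ex1}
A loss of index is unavoidable, even when each entry is constant or Gaussian.
Let
\[
\bC=\begin{pmatrix}1&z_1\end{pmatrix},\qquad
\bA=\begin{pmatrix}0&z_2\\1&0\end{pmatrix},\qquad\text{so that}\quad
\bO=\begin{pmatrix}1&z_1\\z_1&z_2\end{pmatrix}.
\]
Here $d_1=1$, $d_2=4$ and $P=z_2-z_1^2$. Thus $\Lambda=4$ and $\mu=1$, and the
cost is comparable to $2^k/\e$ in the range of the theorem. For
\[
x=\begin{pmatrix}-z_1\\1\end{pmatrix}\sum_{i=0}^{n-1}z_1^{2i}z_2^{n-1-i}
\]
we have $\bO x=(0,\,z_2^n-z_1^{2n})^T$, and so
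$\|x\|_k\ge2^k\sqrt{n/2}\,\|\bO x\|_k$. Hence $\kappa(k,0)=\infty$ for every
$k$.
\end{Rk}

\begin{Rk}\label{ex2}
The logarithmic range in the two-sided estimate has the right order. Take
$N=1$, $\bA=0$ and $\bC=(z_2-z_1^2,\,z_1^3)^T$. Again $\Lambda=4$ and $\mu=1$,
but the second output gives $\kappa(k,\e)\le8^{k/2}$. The lower bound
$b^{-1}2^k/\e$ can therefore hold only if $k\ge2\log_2(1/(b\e))$.
\end{Rk}

\begin{Rk}\label{vage}
V\r{a}ge's inequality alone does not imply exact observability. In one
variable, replace $w$ by the weights $a_n=\exp(n\cdot n!)$. Since
$a_ia_j\le a_{i+j}$, they define a V\r{a}ge space \cite[Theorem 3.3]{AS}. The
pair $(z,0)$ is observable. However,
$\|z^n\|_l/\|z^{n+1}\|_k=a_{n+1}^{k/2}a_n^{-l/2}$ tends to infinity for all
$k,l>0$.
\end{Rk}

\section{Pairs which are not observable}\label{s5}

One may ask whether the state of an arbitrary pair can be recovered modulo the
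unobservable states. The answer depends on $\nu=N-\operatorname{rank}\bO$.

\begin{Tm}\label{nonobs}
$(1)$ If $\nu\le1$, then $\bO\F^N\cap\R^{pN}=\bO\R^N$.

\noindent$(2)$ For every $\nu\ge2$ there is a pair with one output for which
this equality fails. For this pair there are no $k,l\ge0$ and $c<\infty$ such
that
\[
\inf\left\{\|x'\|_l:\bO x'=\bO x\right\}\le c\,\|\bO x\|_k
\quad\text{for all }x\in\R^N.
\]
\end{Tm}

For the first part we need Weierstrass division (compare \cite{BM1}), and we
recall the argument. Let $\F'$ and $\R'$ be the subrings of series which do
not involve $z_1$. Suppose that $g\in\R$ and that $g(z_1,0,0,\ldots)$ has
finite order $n$. Then every $f\in\F$ is uniquely of the form $f=hg+\rho$,
where $h\in\F$ and $\rho\in\F'[z_1]$ has degree less than $n$. If $f\in\R$,
then $h,\rho\in\R$.

Indeed, after division by a unit we have $g=z_1^n-g'$ with
$g'(z_1,0,\ldots)=0$. Let $\tau$ discard the terms of degree less than $n$ in
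$z_1$ and divide the rest by $z_1^n$. The equation to be solved is
$h=\tau f+\tau(g'h)$. Multiplication by $g'$ raises the degree in
$z_2,z_3,\ldots$, so iteration gives a unique formal solution. For $f\in\R$ the
iteration converges in the norm
\[
\sum_\alpha|f_\alpha|s^{\alpha_1}\prod_{j\ge2}(2j)^{-k\alpha_j/2},
\]
provided we first take $s$ small and then take $k$ so large that $g'$ has norm
less than $s^n$.

\begin{pf}[Proof of Theorem \ref{nonobs}]
The case $\nu=0$ is Corollary \ref{reg}. Let $\nu=1$. By Theorem \ref{ufd}, the
kernel of $\bO$ over $\mathfrak K$ is spanned by a vector $u\in\R^N$ whose
entries have no common factor. We may assume that $u_1\ne0$. A linear change
of finitely many variables preserves $\F$ and $\R$, so we may also assume that
$u_1(z_1,0,\ldots)$ has finite order $n$.

Let $x\in\F^N$ with $\bO x\in\R^{pN}$. Subtracting a formal multiple of $u$, we
arrange that $x_1\in\F'[z_1]$ has degree less than $n$. The linear forms
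$\omega_j(x)=u_jx_1-u_1x_j$ vanish at $u$, so they are combinations over
$\mathfrak K$ of the rows of $\bO$. Clearing denominators and using Corollary
\ref{reg}, we get $\omega_j(x)\in\R$. Hence the remainders of the $u_jx_1$
modulo $u_1$ lie in $\R$.

The coefficients of these remainders are obtained from the $n$ coefficients of
$x_1$ by a matrix $T$ over $\R'$. This matrix is injective on $(\R')^n$: if
$u_1$ divides $u_j\xi$ for all $j$, then it divides $\xi$. So $T$ has rank $n$,
and Corollary \ref{reg} gives $x_1\in\R$. Then $u_1x_j\in\R$, and so $x_j\in\R$
for all $j$. This proves $(1)$.

For $(2)$ we use an infinite version, with rapidly decreasing coefficients, of
the nested three-generated ideals of Beder et al.\ \cite{Be}. Put
$s_j=z_{2j-1}$, $t_j=z_{2j}$ and $\theta_j=e^{-2j}$. The recursion
\[
h_j=s_j^2s_{j+1}^3+s_jt_jt_{j+1}^3+\theta_jt_j^2h_{j+1}
\]
defines series $h_j$, in the variables $s_i,t_i$ with $i\ge j$, such that
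$\|h_j\|_{0,1}<\infty$. Let $\bM_j=(s_j^3,\,t_j^3,\,h_j)$, and take $\bA=0$
and $\bC=\bM_1$. Then $\nu=2$, and larger values are obtained by adding zero
columns to $\bC$. Set
\[
\Theta_n=\theta_1\cdots\theta_{n-1}=e^{-n(n-1)},\qquad
\sigma_n=s_1^2t_1^2\cdots s_n^2t_n^2\,s_{n+1}^3 .
\]

Modulo $s_j^3$ and $t_j^3$, the products of $h_j$ with $t_j^2$, $s_jt_j$ and
$\theta_j^{-1}s_j^2$ are the three entries of $s_j^2t_j^2\bM_{j+1}$. Hence
$s_j^2t_j^2\bM_{j+1}=\bM_jU_j$ for a matrix $U_j$ over $\R$ with $U_j(0)=0$. It
follows that
\[
\sigma_n=\bM_1x^{(n)},\qquad x^{(n)}=U_1\cdots U_n(1,0,0)^T\in\R^3,
\qquad v(x^{(n)})\ge2^n .
\]

Next, regard $\bM_jx$ as a series in $s_j$ and $t_j$. Its coefficient of
$s_j^2t_j^2$ is $\bM_{j+1}x'$, where the entries of $x'$ are the coefficients
of $t_j^2$, of $s_jt_j$ and of $s_j^2$ in $x_3$, the last one multiplied by
$\theta_j$. Also, the coefficient of the monomial $s_{n+1}^3$ in
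$\bM_{n+1}\xi$ is $\xi_1(0)$. By iteration, for every $x\in\F^3$,
\begin{equation}\label{coef}
\operatorname{coeff}(\bM_1x,\sigma_n)=
\Theta_n\operatorname{coeff}(x_3,\,s_1^2\cdots s_{n-1}^2t_n^2).
\end{equation}
The monomial on the right has weight at most $(4n)^{2n}$. Thus every solution
of $\bM_1x=\sigma_n$ satisfies $\|x\|_l\ge\Theta_n^{-1}(4n)^{-nl}$, which tends
to infinity with $n$, while $\|\sigma_n\|_k\le1$. This rules out the estimate
in $(2)$.

Finally, $y=\sum_n\Theta_n^{1/2}\sigma_n$ belongs to $\HH_0$, and it is the
image under $\bM_1$ of the formal vector $\sum_n\Theta_n^{1/2}x^{(n)}$. By
\eqref{coef}, every solution of $\bM_1x=y$ satisfies
$\|x\|_l\ge\Theta_n^{-1/2}(4n)^{-nl}$ for all $n$ and $l$. So no solution lies
in $\R^3$.
\end{pf}

\section{Minimal realizations and rational functions}\label{s6}

A realization
\begin{equation}\label{real}
\mathscr H(\zeta)=\sum_{j=0}^\infty f_j\zeta^j
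=\bD+\zeta\bC(I_N-\zeta\bA)^{-1}\bB
\end{equation}
is $\R$-controllable, in the sense of \cite[Definition 6.5]{ALP}, when
$(\bB^T,\bA^T)$ is observable. It is $\R$-minimal when it is also observable.
Theorem \ref{main} and Corollary \ref{crit} apply to the transposed pair, and
so they extend \cite[Theorem 6.6]{ALP} in the same way. Both conditions are
rank conditions over $\mathfrak K$. Hence \eqref{real} is $\R$-minimal if and
only if $N$ is the rank of the Hankel matrix $(f_{i+j-1})_{i,j\ge1}$.

We conclude with a complement to the descriptions of rational functions in
\cite[Theorems 4.1 and 7.1]{ALP}. Part $(1)$ below is the Fatou property,
which is known for completely integrally closed domains \cite{Ch} and so
follows from Theorem \ref{ufd}. Part $(2)$ shows that realization, unlike
observation, requires no loss of index.

\begin{Tm}
Let $f_j\in\R^{p\times q}$ for $j\ge0$, and let $n$ be the rank of their Hankel
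matrix.

\noindent$(1)$ A realization \eqref{real} over $\R$ exists if and only if
$n<\infty$. There is then one with $N=n\min(p,q)$.

\noindent$(2)$ Assume that $n<\infty$ and that $\|f_j\|_k\le c\rho^j$ for some
$k,c,\rho>0$ and all $j$. Then this realization can be chosen so that the
entries of $\bA$ are bounded multipliers of $\HH_k$, the entries of
$\bB,\bC,\bD$ lie in $\HH_k$, and one of $\bB,\bC$ is constant.
\end{Tm}

\begin{pf}
A realization gives $n\le N$. Conversely, let $1\le n<\infty$, the case $n=0$
being trivial. Choose a nonsingular $n\times n$ submatrix $K_0$ of the Hankel
matrix, and let $K_s$ be the corresponding submatrix of $(f_{i+j-1+s})$. By
realization theory over the field $\mathfrak K$, the matrix $T=K_0^{-1}K_1$ is
similar to the state matrix of a minimal realization, and
$T^s=K_0^{-1}K_s$. Write
$\det(\lambda I-T)=\lambda^n+c_1\lambda^{n-1}+\cdots+c_n$. Then
\[
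f_{j+n}+c_1f_{j+n-1}+\cdots+c_nf_j=0,\qquad j\ge1 .
\]
All powers of $T$ have the common denominator $\det K_0$. So $T$ is integral
over the localization of $\R$ at each prime element, which is a discrete
valuation ring, and the $c_i$ belong to each of these localizations. By
Theorem \ref{ufd}, $c_i\in\R$.

Let $\bA$ be the block companion matrix of the recurrence, let $\bB$ be the
column of blocks $f_1,\ldots,f_n$, and let $\bC=(I_p,0,\ldots,0)$ and
$\bD=f_0$. This is a realization with $N=np$. Transposition gives one with
$N=nq$.

For $(2)$ it suffices to show that the $c_i$ are bounded multipliers. Set
$z_j=0$ for $j>m$, with $m$ so large that $\det K_0$ remains nonzero. In these
variables $\HH_k$ is the Hardy space of the polydisk $|z_j|<(2j)^{-k/2}$. At a
point $z$ of the polydisk where $\det K_0(z)\neq0$, we have
\[
T(z)^s=K_0(z)^{-1}K_s(z)=O(\rho^s).
\]
So the eigenvalues of $T(z)$ have modulus at most $\rho$, and
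$|c_i(z)|\le\binom ni\rho^i$. By Riemann's extension theorem, $c_i$ is
holomorphic on the whole polydisk, with the same bound. Letting $m\to\infty$,
we obtain $\|c_ig\|_k\le\binom ni\rho^i\|g\|_k$ for all $g\in\HH_k$.
\end{pf}

\end{document}
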